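\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{A Ruzsa--Szemer\'edi Theorem\\ for Mergings of Menger's Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be an acyclic directed network with $k$ sources and $k$ sinks, in which each source--sink pair asks for at most $c$ edge-disjoint paths. The paths are to be chosen with as few mergings as possible. We show that, for every fixed $c$, the worst-case number of mergings is $k^{3-o(1)}$. More precisely, it is at least $k^3 2^{-O(\sqrt{\log k})}$ and at most $O(c^3k^3)$, and for $c=1$ it is $o(k^3)$. The same bounds as for $c=1$ hold for the worst-case size of a smallest reachability-preserving minor of a directed graph with $k$ terminals, which Goranci, Henzinger and Peng had placed between $\Omega(k^2)$ and $O(k^3)$. We also construct networks in which delivering one sum from $k$ sources to $k$ sinks takes $k^{3-o(1)}$ encoding operations.
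\end{abstract}

\section{Introduction and Notations}

Let $G(V,E)$ be a finite acyclic directed graph, possibly with parallel edges. A family of paths \emph{merges} at an edge $e$ if two of its paths contain $e$ and arrive at it through different edges \cite{han,xsh}. The \emph{number of mergings} is the number of such edges $e$. A largest family of edge-disjoint paths from $u$ to $v$ is a group of \emph{Menger's paths}; its size is the min-cut between $u$ and $v$.

Suppose that $G$ has sources $S_1,\ldots,S_s$, which have no incoming edges, and sinks $R_1,\ldots,R_t$, which have no outgoing edges. Sources and sinks are called \emph{terminals}. A \emph{demand} for $G$ is a matrix $r=(r_{ij})$ of nonnegative integers such that $r_{ij}$ is at most the min-cut between $S_i$ and $R_j$. The pairs $(S_i,R_j)$ with $r_{ij}>0$ are the \emph{sessions}. A \emph{routing} selects $r_{ij}$ edge-disjoint paths from $S_i$ to $R_j$ for every session. Paths of different sessions may share edges. Let $M(G,r)$ be the least number of mergings in a routing, and let
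$$
\cN_c(s,t)=\sup M(G,r),
$$
where $G$ ranges over networks with at most $s$ sources and at most $t$ sinks, and $r$ over demands with entries at most $c$.

Mergings matter in network coding because they are the places where a node may have to combine incoming symbols instead of forwarding one of them. Two patterns of sessions have been studied from this point of view.

When there is a single source, the problem is that of multicast. Fragouli and Soljanin \cite{fs} showed that $t-1$ coding points suffice at rate two. At rate $c$, Langberg, Sprintson and Bruck \cite{lsb} showed that $O(c^3t^2)$ encoding nodes suffice and that $\Omega(c^2t)$ may be needed.

When no two sessions share a terminal, the worst case for min-cuts $c_1,\ldots,c_l$ is denoted by $\cM(c_1,\ldots,c_l)$. Han \cite{han} proved that it is finite. Xu, Shang and Han \cite{xsh} proved that
$$
2c^2-2c+1\le \cM(c,c)=O(c^3),
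\qquad
\cM(\underbrace{1,\ldots,1}_{k})=\lfloor k^2/4\rfloor,
$$
and pointed out that the second formula is a counterpart of Tur\'an's theorem.

In these two settings the sessions form a star and a matching, respectively. In general, $k$ sources and $k$ sinks support $k^2$ sessions, and adding up the contributions of all pairs of sessions gives a bound of order $k^4$. For $c=1$, Goranci, Henzinger and Peng \cite{ghp} reduced this to $O(k^3)$, using an idea of Abboud and Bodwin \cite{ab}. They were interested in $\cR(k)$, the least number such that every directed graph with $k$ marked vertices has a minor on at most $\cR(k)$ vertices with the same reachability relation among the marked vertices. (Section~\ref{sec:minors} gives the full definition.) They proved
$$
\Omega(k^2)\le \cR(k)\le O(k^3),
$$
where the lower bound comes from a directed grid. We know of no earlier superquadratic lower bound on $\cR(k)$ or on $\cN_1(k,k)$.

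In this paper we show that the correct exponent is three. All logarithms are binary.
\begin{itemize}
\item For all $c\ge1$, all sufficiently large $s$ and all $t\ge s$,
$$
\cM(c,c)\,s^2t\,2^{-16\sqrt{\log s}}\le \cN_c(s,t)\le \binom{cs+1}{2}ct
$$
(Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item For $c=1$ the order $k^3$ itself is not attained: $\cN_1(k,k)=o(k^3)$ (Theorem~\ref{thm:littleo}).
\item For large $k$ we have $\cR(k)\ge k^32^{-16\sqrt{\log k}}$, and $\cR(k)=o(k^3)$ (Theorem~\ref{thm:minors}).
\end{itemize}
Thus, once sessions may share terminals, the role of Tur\'an's theorem passes to the $(6,3)$-theorem of Ruzsa and Szemer\'edi \cite{rs}.

The proofs borrow from several sources. As in \cite{rs}, the lower bound rests on Behrend's lattice points on a sphere \cite{be}, and the $o(k^3)$ bound on the regularity lemma \cite{sz}. Convexity is a standard way of forcing paths to be unique \cite{he,ab}, and our inner-product labels resemble matching vector families \cite{dgy}. Here they let us attach $k^{1-o(1)}$ disjoint grids, each of side $k^{1-o(1)}$, to the same $k$ terminals. The upper bound for general $c$ combines generic linear network codes \cite{km} with a triangular-matrix dimension count, in the spirit of the work on cut sparsifiers in \cite{kw,hlw}.

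We say that $u$ \emph{reaches} $v$ if there is a directed path, possibly of length zero, from $u$ to $v$. An edge is \emph{essential} for a session $(S_i,R_j)$ if deleting it brings their min-cut below $r_{ij}$. When $r_{ij}=1$, this means that the edge lies on every path from $S_i$ to $R_j$. We write $[\ell]=\{1,\ldots,\ell\}$.

\section{Related Graphs}

\subsection{Minimal graphs}

A graph $H$ with a demand $r$ is called \emph{minimal} if
\begin{enumerate}
\item every edge is essential for some session;
\item every non-terminal vertex has in-degree at most two, and those of in-degree two have out-degree one.
\end{enumerate}
A non-terminal vertex of in-degree two is a \emph{junction}, and the two edges entering it are its \emph{inlets}.

\begin{lem}\label{lem:minimal}
For every $G$ and every demand $r$ for $G$, there is a minimal acyclic graph $H$, with the same terminals and demand, that has at least $M(G,r)$ junctions.
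\end{lem}

\begin{proof}
For each edge $e$ of $G$ create an edge $e^-\to e^+$. If $e$ starts at a source $S$, add $S\to e^-$. If $e$ ends at a sink $R$, add $e^+\to R$. If $e$ starts at a non-terminal with incoming edges $f_1,\ldots,f_m$, $m\ge1$, add a binary tree with leaves $f_1^+,\ldots,f_m^+$, directed towards its root $e^-$. Source--sink paths of $G$ correspond bijectively to those of the new graph, and edge-disjointness is preserved in both directions.

Delete edges one at a time as long as $r$ remains a demand. The resulting graph $H$ is minimal. Any routing in $H$ gives a routing in $G$. If the latter merges at $e$, then two of its paths enter the tree of $e$ at different leaves, so that tree contains a junction of $H$. Different edges $e$ give different junctions.
\end{proof}

\subsection{Bundles of grids}

Let $X$ be a finite subset of an abelian group, let $v_1,\ldots,v_\ell$ be distinct elements of the group, and let $\chi_1,\ldots,\chi_\ell$ be functions on $X$. We define an acyclic graph $\cB$ as follows.

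For each $x\in X$ there is a grid $\Gamma_x$ with vertices $(x,i,j)$, $i,j\in[\ell]$, and edges
$$
(x,i,j)\to(x,i,j+1),\qquad (x,i,j)\to(x,i+1,j).
$$
For $\nu=1,2$ there are sources $S^\nu(i,\chi_i(x))$ and sinks $R^\nu(x+v_i)$, where $x\in X$ and $i\in[\ell]$. Terminals with equal labels are the same vertex. For all $x\in X$ and $i\in[\ell]$, we attach row $i$ and column $i$ of $\Gamma_x$ by the edges
\begin{align*}
S^1(i,\chi_i(x))&\to(x,i,1), & (x,i,\ell)&\to R^1(x+v_i),\\
S^2(i,\chi_i(x))&\to(x,1,i), & (x,\ell,i)&\to R^2(x+v_i).
\end{align*}
The sessions of $\cB$ are the pairs formed by the source and the sink of a row, or of a column. A terminal may be adjacent to many grids, but it has at most one neighbor in each.

We call $\cB$ \emph{separated} if, for all $x,x'\in X$ and $i,i',j\in[\ell]$ with $i'\in\{i-1,i\}$,
\begin{equation}\label{eq:sep}
\chi_i(x')=\chi_i(x)\ \text{ and }\ x'+v_j=x+v_{i'}
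\quad\Longrightarrow\quad x'=x.
\end{equation}

\begin{lem}\label{lem:unique}
Let $\cB$ be separated. Denote the source and the sink of row $i$ of $\Gamma_x$ by $a_i$ and $b_i$. Then:
\begin{enumerate}
\item $\Gamma_x$ is the only grid adjacent to both $a_i$ and $b_i$;
\item row $i$, with its two attaching edges, is the only directed path from $a_i$ to $b_i$;
\item for $i\ge2$, the source $a_i$ does not reach $b_{i-1}$.
\end{enumerate}
The same statements hold for columns.
\end{lem}

\begin{proof}
Let $i'\in\{i-1,i\}$. If $\Gamma_{x'}$ is adjacent to both $a_i$ and $b_{i'}$, then the hypothesis of (\ref{eq:sep}) holds for some $j$, so $x'=x$. This proves the first statement. The interior of a directed source--sink path lies in one grid, so any path from $a_i$ to $b_{i'}$ passes through $\Gamma_x$. Within a grid the row index never decreases, which gives the other two statements.
\end{proof}

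\begin{exmp}\label{ex:cube}
Let $X=\mathbb{F}_2^\ell$, let $v_i$ be the $i$-th unit vector, and let $\chi_i(x)=(x_{i-1},x_i)$, with $x_0=0$. If $x'+v_j=x+v_{i'}$ and $j\ne i'$, then $x$ and $x'$ differ in coordinate $i'$. Hence this bundle is separated. It has at most $8\ell$ sources and $2^\ell\ell^2$ grid vertices, but it needs $2^{\ell+1}$ sinks.
\end{exmp}

Points on a sphere give a bundle in which the numbers of sources and sinks are both close to $\ell$.

\begin{lem}\label{lem:sphere}
For all sufficiently large $s$, there is a separated bundle with at most $s$ sources, at most $s$ sinks, and
$$
|X|\,\ell^2\ge s^3\,2^{-15\sqrt{\log s}}.
$$
\end{lem}

\begin{proof}
Set
$$
d=\lceil\sqrt{\log s}\,\rceil,\qquad
m=\left\lfloor \tfrac12 (s/2)^{1/d}\right\rfloor,\qquad
q=dm^2,\qquad
\ell=\lfloor m^d/q^2\rfloor,
$$
and let $X=\{0,\ldots,m-1\}^d\subset\mathbb{Z}^d$. The inner product of two elements of $X$ takes at most $q$ values. In particular, $X$ contains at least $m^d/q\ge\ell$ vectors of one Euclidean length. Choose $v_1,\ldots,v_\ell$ among them, put $v_0=v_1$, and define
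$$
\chi_i(x)=\big(\langle v_{i-1},x\rangle,\ \langle v_i,x\rangle\big).
$$

Assume the hypothesis of (\ref{eq:sep}). Then $\langle v_{i'},x'\rangle=\langle v_{i'},x\rangle$. Taking the inner product of $x'+v_j=x+v_{i'}$ with $v_{i'}$, we get $\langle v_{i'},v_j\rangle=\|v_{i'}\|^2$. Since $\|v_j\|=\|v_{i'}\|$, it follows that $\|v_j-v_{i'}\|^2=0$, and so $x'=x$. Thus the bundle is separated.

There are at most $2\ell q^2\le 2m^d\le s$ sources and at most $2(2m)^d\le s$ sinks. For large $s$ we have $\frac14(s/2)^{1/d}\le m\le 2^d$. Therefore
$$
m^d\ge s\,2^{-2d-1},\qquad q\le d\,2^{2d},\qquad \ell\ge s\,2^{-6d-2}d^{-2}.
$$
Hence $|X|\ell^2\ge s^32^{-14d-5}d^{-4}$, which exceeds the stated bound for large $s$.
\end{proof}

\section{Bounds}

\subsection{Bounds on $\cN_c(s,t)$}

\begin{thm}\label{thm:lower}
There is an absolute constant $s_0$ such that, for all $c\ge1$ and $t\ge s\ge s_0$,
$$
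\cN_c(s,t)\ge \cM(c,c)\,s^2t\,2^{-16\sqrt{\log s}}.
$$
In the networks giving this bound, every session has min-cut and demand exactly $c$.
\end{thm}

\begin{proof}
Take $\lfloor t/s\rfloor$ copies of the bundle in Lemma~\ref{lem:sphere} and identify corresponding sources. The result has at most $s$ sources and $t$ sinks. A path to a sink stays in the copy containing that sink. So, by Lemma~\ref{lem:unique}, each session still has exactly one path.

Let $G_0$ be a network with two sessions $(S_1,R_1)$ and $(S_2,R_2)$, both of min-cut $c$, in which every choice of Menger's paths has at least $\cM(c,c)$ mergings. Replace each grid vertex by a copy of $G_0$, and each edge by $c$ parallel edges. Row edges enter a copy at its $S_1$ and leave from its $R_1$. Column edges enter at its $S_2$ and leave from its $R_2$. The new graph is acyclic.

Every path of a row session follows its row, and so crosses each copy of $G_0$ in that row from $S_1$ to $R_1$. The min-cut of the session is therefore $c$. Column sessions behave in the same way. A routing with demand $c$ for every session thus induces two groups of Menger's paths in each copy of $G_0$, and has at least $\cM(c,c)$ mergings there. The number of copies of $G_0$ is
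$$
\lfloor t/s\rfloor\,|X|\,\ell^2\ge \tfrac12 s^2t\,2^{-15\sqrt{\log s}}\ge s^2t\,2^{-16\sqrt{\log s}}. \qedhere
$$
\end{proof}

For the upper bound, let $H$ be a minimal acyclic graph whose demands are at most $c$. We put a generic linear code on $H$. Each source has $c$ inputs and each sink has $c$ outputs. An edge leaving a source carries a linear combination of the inputs of that source. Any other edge carries a linear combination of the values on the edges entering its starting vertex. Each output is a linear combination of the values on the edges entering its sink. All coefficients are independent indeterminates, and we work over the field they generate over $\mathbb{Q}$.

For edges $p$ and $q$, define:
\begin{itemize}
\item $U(q)$, the row vector of length $cs$ expressing the value on $q$ in terms of all inputs;
\item $Y(p)$, the column vector of length $ct$ giving the change in all outputs when $1$ is added to the value on $p$;
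\item $T(p,q)$, the change in the value on $q$ caused by the same addition.
\end{itemize}
Then $T(p,p)=1$, and $T(p,q)=0$ unless some path begins with $p$ and ends with $q$.

Let $\sigma$ be a session with demand $r$. Write $U_\sigma(q)$ for the part of $U(q)$ belonging to the first $r$ inputs of its source, and $Y_\sigma(p)$ for the part of $Y(p)$ belonging to the first $r$ outputs of its sink. Let $F_\sigma$ be the $r\times r$ transfer matrix from these inputs to these outputs. It is invertible, since specializing the coefficients to forwarding along $r$ edge-disjoint paths turns it into the identity. Put
$$
D_\sigma(p,q)=U_\sigma(q)\,F_\sigma^{-1}\,Y_\sigma(p).
$$
A vertex set $A$ is \emph{tight} for $\sigma$ if it contains the source of $\sigma$, does not contain its sink, and has exactly $r$ outgoing edges.

\begin{lem}\label{lem:cut}
Let $A$ be tight for $\sigma$. If $p$ starts in $A$, and $q$ either leaves $A$ or starts outside $A$, then $D_\sigma(p,q)=T(p,q)$.
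\end{lem}

\begin{proof}
Set all inputs to zero except the $r$ inputs of $\sigma$, and allow an addition on $p$. Let $z$ be the vector of values on the $r$ edges leaving $A$. Nothing is injected at a vertex outside $A$. Hence the value on every edge starting outside $A$ is a fixed linear function of $z$, and the $r$ outputs of $\sigma$ equal $Lz$ for a fixed $r\times r$ matrix $L$. With no addition on $p$, this shows that $F_\sigma$ factors through $L$, so $L$ is invertible.

Now add $1$ on $p$ and give $\sigma$ the input $-F_\sigma^{-1}Y_\sigma(p)$. The $r$ outputs vanish. So $z=0$, and the value on $q$ is zero. By linearity, that value is $T(p,q)-D_\sigma(p,q)$.
\end{proof}

\begin{thm}\label{thm:upper}
For all $c,s,t\ge1$,
$$
\cN_c(s,t)\le\binom{cs+1}{2}ct.
$$
\end{thm}

\begin{proof}
By Lemma~\ref{lem:minimal}, it suffices to count the junctions of $H$. Let $g_w$ denote the edge leaving a junction $w$.

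Fix $w$, with inlets $e_1,e_2$. For $i=1,2$, choose a session $\sigma_i$ for which $e_i$ is essential, and write $D_i=D_{\sigma_i}$. By Menger's theorem, $e_i$ leaves some set $A_i$ that is tight for $\sigma_i$; in particular $w\notin A_i$. The other inlet starts outside $A_i$. Indeed, otherwise both inlets would leave $A_i$. Two of the edge-disjoint paths of $\sigma_i$ would then use them, and both paths would continue along $g_w$.

For a junction $w'$, define
$$
P_w(w')=D_1(e_1,g_{w'})\;D_2(e_2,g_{w'})\;\big[D_1(g_{w'},e_1)-D_2(g_{w'},e_1)\big].
$$
This is a form of degree two in $U(g_{w'})$ and degree one in $Y(g_{w'})$, with coefficients depending only on $w$. So the functions $P_w$ lie in a vector space of dimension at most $\binom{cs+1}{2}ct$. We show that they are linearly independent.

First, $P_w(w)\ne0$. Let $\lambda_i$ be the coefficient of $e_i$ in $g_w$. Then $T(e_i,g_w)=\lambda_i$ and $Y(e_i)=\lambda_iY(g_w)$. Lemma~\ref{lem:cut} gives $D_i(e_i,g_w)=\lambda_i$, as well as
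\begin{align*}
D_1(g_w,e_1)&=\lambda_1^{-1}D_1(e_1,e_1)=\lambda_1^{-1}T(e_1,e_1)=\lambda_1^{-1},\\
D_2(g_w,e_1)&=\lambda_2^{-1}D_2(e_2,e_1)=\lambda_2^{-1}T(e_2,e_1)=0.
\end{align*}
Hence $P_w(w)=\lambda_2\ne0$.

Next, fix a topological order of $H$, and let $w'$ precede $w$. We claim that $P_w(w')=0$.

\underline{Case 1:} $w'\notin A_i$ for some $i$. Then $g_{w'}\ne e_i$, and $w$ does not reach $w'$, so $T(e_i,g_{w'})=0$. By Lemma~\ref{lem:cut}, the factor $D_i(e_i,g_{w'})$ is zero.

\underline{Case 2:} $w'\in A_1\cap A_2$. The edge $e_1$ leaves $A_1$ and starts outside $A_2$. By Lemma~\ref{lem:cut}, both $D_1(g_{w'},e_1)$ and $D_2(g_{w'},e_1)$ equal $T(g_{w'},e_1)$. So the last factor is zero.

The matrix $(P_w(w'))$ is therefore triangular with nonzero diagonal, and the theorem follows.
\end{proof}

\subsection{A bound on $\cN_1(k,k)$}

In this subsection $H$ is a minimal acyclic graph with $k$ sources and $k$ sinks, and every session has demand one.

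\begin{lem}\label{lem:short}
Let $e,f$ be the inlets of a junction $w$, and let $f$ be essential for the session $(a,b)$. Then $a$ reaches $w$ but not the starting vertex of $e$. Consequently, every directed path in $H$ contains at most $k$ inlets.
\end{lem}

\begin{proof}
A path from $a$ to $b$ contains $f$, so $a$ reaches $w$ and $w$ reaches $b$. If $a$ reached the starting vertex of $e$, we would obtain a path from $a$ to $b$ entering $w$ through $e$, and hence avoiding $f$. Since every inlet is essential for some session, the set of sources reaching the current vertex of a path grows strictly at each inlet.
\end{proof}

Each session thus has at most $k$ essential inlets, which gives $O(k^3)$ junctions as in \cite{ghp}. To go below this order we use Szemer\'edi's regularity lemma \cite{sz} in its usual cleaned form. The exceptional edges in the statement are those lying in irregular pairs, lying in pairs of low density, or meeting the leftover vertices.

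\begin{lem}[Regularity lemma]\label{lem:reg}
For all $\eps,\delta>0$ there is $\gamma>0$ such that the following holds for all large $k$. Given a bipartite graph $J$ with $k$ vertices on each side, one can partition each side and declare at most $\eps k^2$ edges exceptional, with this property. If a non-exceptional edge joins parts $A$ and $B$, then any $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge\delta|A|$ and $|B'|\ge\delta|B|$ are joined by at least $\gamma k^2$ edges of $J$.
\end{lem}

\begin{thm}\label{thm:littleo}
$$
\cN_1(k,k)=o(k^3).
$$
\end{thm}

\begin{proof}
Fix $0<\eps<1$, let $k$ be large, and suppose that $H$ has at least $5\eps k^3$ junctions. By Lemma~\ref{lem:minimal}, it is enough to reach a contradiction.

Call an inlet \emph{private} if it is essential for at most $1/\eps$ sessions. There are at most $k^3$ pairs consisting of a session and an inlet essential for it. So at most $\eps k^3$ inlets are not private. Call a session \emph{heavy} if at least $\eps k$ private inlets are essential for it. Double counting gives the following fact.
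\begin{itemize}
\item[$(*)$] If a subgraph contains at most $L$ inlets, then at most $L/(\eps^2k)$ sessions have $\eps k$ or more of their private essential inlets in that subgraph.
\end{itemize}
Let $J$ be the bipartite graph between sources and sinks whose edges are the heavy sessions. Apply Lemma~\ref{lem:reg} to $J$ with $\delta=\eps^3/3$.

\underline{Step 1: finding a path with many good junctions.} For each junction $w$, name its inlets $e_w,f_w$, and choose sessions $p_w,q_w$ for which they are respectively essential. The essential edges of a session occur in the same order on all of its paths. Call $w$ \emph{good} if
\begin{enumerate}
\item $f_w$ is private;
\item at least $\eps k$ private inlets essential for $q_w$ come after $f_w$, so that $q_w$ is heavy;
\item $q_w$ is not an exceptional edge of $J$.
\end{enumerate}
The first condition excludes at most $\eps k^3$ junctions. The second excludes at most $k^2\lceil\eps k\rceil\le2\eps k^3$ more, and the third at most $k\cdot\eps k^2$ more. Hence at least $\eps k^3$ junctions are good, and some session $p$ equals $p_w$ for $n\ge\eps k$ good junctions $w$.

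Let $\pi$ be a path of $p$, and list these junctions as $w_1,\ldots,w_n$ in their order on $\pi$. The path $\pi$ enters $w_i$ through $e_{w_i}$, and $n\le k$. Write $q_{w_i}=(a_i,b_i)$. Let $\pi_i$ be a path from $a_i$ to $b_i$; it passes through $w_i$.

\underline{Step 2: the terminals $a_i,b_i$ are spread out.} If $i<j$, then $a_i$ reaches the starting vertex of $e_{w_j}$, while $a_j$ does not, by Lemma~\ref{lem:short}. So the $a_i$ are distinct.

Moreover, each sink $b$ occurs at most $\eps^{-2}$ times among the $b_i$. To see this, let $j$ be the last index with $b_j=b$. Let $\pi'$ follow $\pi$ up to $w_j$ and then follow $\pi_j$ to $b$. If $b_i=b$, then every edge that is essential for $(a_i,b)$ and comes after $f_{w_i}$ lies on all paths from $w_i$ to $b$, and hence on $\pi'$. At least $\eps k$ of these edges are private inlets. Since $\pi'$ contains at most $k$ inlets, $(*)$ gives the claim.

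\underline{Step 3: applying regularity.} For an index $i$, let $A$ and $B$ be the parts containing $a_i$ and $b_i$, and put
$$
A_i'=A\cap\{a_1,\ldots,a_i\},\qquad B_i'=B\cap\{b_i,\ldots,b_n\}.
$$
Because the $a_i$ are distinct, each part $A$ accounts for at most $\delta|A|$ indices with $|A_i'|<\delta|A|$. For a part $B$, consider the indices with $b_i\in B$ and $|B_i'|<\delta|B|$, and let $i_0$ be the first, if there is one. All of them have $b_i\in B_{i_0}'$, so by Step 2 there are at most $\eps^{-2}\delta|B|$ of them. Altogether, at most $(1+\eps^{-2})\delta k<\eps k$ indices are of one of these two kinds.

Choose any other index $i$. The edge $(a_i,b_i)$ is not exceptional, so at least $\gamma k^2$ heavy sessions join $A_i'$ to $B_i'$. Each has the form $(a_j,b_{j'})$ with $j\le j'$. It therefore has a path that follows $\pi_j$ to $w_j$, then $\pi$ to $w_{j'}$, and then $\pi_{j'}$ to $b_{j'}$. All of its essential inlets consequently lie in
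$$
\pi\cup\pi_1\cup\cdots\cup\pi_n .
$$
This subgraph contains at most $(k+1)k$ inlets. By $(*)$, we get $\gamma k^2\le(k+1)/\eps^2$, which is false for large $k$.
\end{proof}

\begin{rem}
The saving in Theorem~\ref{thm:littleo} disappears when there are exponentially many sinks. Use Example~\ref{ex:cube} with $\ell=\lfloor s/8\rfloor$ in the proof of Theorem~\ref{thm:lower}, taking $\lfloor t/2^{\ell+1}\rfloor$ copies. Together with Theorem~\ref{thm:upper}, this gives $\cN_c(s,t)=\Theta(s^2t)$ for fixed $c$, $s\ge8$ and $t\ge2^s$.

We have not determined the dependence on $c$. Our bounds contain the factors $\cM(c,c)$ and $c^3$, and they do not narrow the gap left in \cite{xsh} for two sessions. The $o(k^3)$ bound is proved only for $c=1$.
\end{rem}

\section{Inequalities for Minors and Encoding Edges}

\subsection{Reachability-preserving minors}\label{sec:minors}

In this subsection $G$ may have cycles, and its $k$ terminals are arbitrary marked vertices. A \emph{minor} $H$ of $G$ is obtained by deleting edges, deleting non-terminals and contracting edges, without ever identifying two terminals. Each vertex of $H$ thus corresponds to a \emph{branch set} in $G$. The branch sets are disjoint, each is connected when directions are ignored, and each contains at most one terminal. Every edge of $H$ comes from an edge between the corresponding branch sets.

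The minor is \emph{reachability-preserving} \cite{ghp} if, for all terminals $a,b$, the vertex $a$ reaches $b$ in $H$ exactly when it does so in $G$. Then $\cR(k)$ is the maximum, over all $G$ with $k$ terminals, of the least number of vertices in such a minor.

\begin{lem}\label{lem:minorupper}
$$
\cR(k)\le k+\cN_1(k,k).
$$
\end{lem}

\begin{proof}
Contract edges inside strong components until each component is a single non-terminal or consists only of terminals. This preserves reachability. Form the acyclic graph of strong components, and replace each of its vertices $u$ by an edge $u^-\to u^+$, with the incoming edges ending at $u^-$ and the outgoing edges starting at $u^+$. For each component $u$ made of terminals, attach a new source to $u^-$ and a new sink to $u^+$. Give demand one to every source--sink pair joined by a path, and take a routing with at most $\cN_1(k,k)$ mergings.

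In the contracted graph, keep the terminal components with their internal edges, together with all edges and non-terminals used by this routing. Reachability among terminals is unchanged. Every remaining non-terminal $u$ has in-degree at least one. If its in-degree is at least two, the routing merges at $u^-\to u^+$. If its in-degree is one, contract its incoming edge; this neither changes reachability among the other vertices nor raises any in-degree. In the end at most $\cN_1(k,k)$ non-terminals are left.
\end{proof}

A lower bound on mergings does not automatically apply to minors, since contraction can collapse many mergings into one vertex. The third statement of Lemma~\ref{lem:unique} rules this out.

\begin{lem}\label{lem:minorlower}
Every reachability-preserving minor $H$ of a separated bundle $\cB$ has at least $|X|\ell^2$ vertices.
\end{lem}

\begin{proof}
In $\cB$ no source reaches another source, and no sink reaches another sink. The same holds in $H$. So a directed source--sink path in $H$ has no terminal in its interior.

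Fix $x\in X$, and let $a_i,b_i$ be the source and the sink of row $i$ of $\Gamma_x$. Choose a directed path $Z_i$ from $a_i$ to $b_i$ in $H$. For $i\ge2$, the paths $Z_{i-1}$ and $Z_i$ are vertex-disjoint, because otherwise $a_i$ would reach $b_{i-1}$.

The union of the branch sets along $Z_i$ contains an undirected path from $a_i$ to $b_i$ with no other terminal. Its interior lies in one grid, which must be $\Gamma_x$ by Lemma~\ref{lem:unique}. Call this interior $P_i$. It runs from $(x,i,1)$ to $(x,i,\ell)$.

Draw $\Gamma_x$ in the usual way inside a rectangle, and extend each $P_i$ horizontally to the left and right sides. Each extended path divides the rectangle in two. Consecutive paths are disjoint, and their endpoints appear in the order of their indices. Hence $P_1,\ldots,P_\ell$ lie one below another, and $P_{i+1}$ separates $P_i$ from every $P_{i'}$ with $i'>i+1$.

A branch set with no terminal lies in a single grid. If it meets $P_i$ and $P_{i'}$ with $i<i'$, then, being connected, it also meets $P_{i+1}$. The corresponding vertex of $H$ then lies on both $Z_i$ and $Z_{i+1}$, which is impossible. So such a branch set meets at most one $P_i$.

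The columns give, in the same way, paths $Z_j'$ in $H$ and top-to-bottom paths $Q_j$ in $\Gamma_x$, and a branch set with no terminal meets at most one $Q_j$. By planarity, $P_i$ and $Q_j$ have a common vertex. Its branch set corresponds to a vertex of $Z_i\cap Z_j'$. That vertex is not a terminal, since rows and columns use different terminals. These branch sets are distinct for distinct pairs $(i,j)$, and they all lie in $\Gamma_x$. Summing over $x$ proves the lemma.
\end{proof}

\begin{thm}\label{thm:minors}
For all sufficiently large $k$,
$$
\cR(k)\ge k^3\,2^{-16\sqrt{\log k}},
$$
and this lower bound holds already for acyclic graphs. Moreover, $\cR(k)=o(k^3)$.
\end{thm}

\begin{proof}
For the lower bound, apply Lemmas~\ref{lem:sphere} and~\ref{lem:minorlower} with $s=\lfloor k/2\rfloor$, adding isolated terminals if necessary. The upper bound follows from Lemma~\ref{lem:minorupper} and Theorem~\ref{thm:littleo}.
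\end{proof}

\begin{rem}
A weighted minor of a directed graph that preserves all terminal distances up to a finite factor also preserves reachability. The lower bound therefore applies to such minors, however large the factor.
\end{rem}

\subsection{Sum-networks}

In a \emph{sum-network} \cite{ra}, each source holds one symbol of a finite field, each edge carries one symbol, and every sink must recover the sum of all the source symbols. An edge leaving a non-terminal is an \emph{encoding edge} if its symbol is not a function of the symbol on any single edge entering that vertex.

\begin{thm}
For all sufficiently large $k$, there is an acyclic sum-network with at most $k$ sources and at most $k$ sinks that is solvable over every finite field, and in which every solution, linear or not, has at least $k^32^{-15\sqrt{\log k}}$ encoding edges.
\end{thm}

\begin{proof}
Take the bundle of Lemma~\ref{lem:sphere} with $s=k$. Replace each grid vertex $u$ by an edge $u^-\to u^+$, as in Lemma~\ref{lem:minorupper}. Add a direct edge for every source--sink pair that is not a session. Each session still has exactly one path.

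Let the sources send their symbols into the grids, and let every grid node add its inputs. At a sink $b$, the sum of the symbols arriving from the grids contains the symbol of $a$ with coefficient one whenever $(a,b)$ is a session. The sink corrects all other coefficients by means of its direct edges. So the network is solvable.

Now consider any solution and any edge $g=(u^-\to u^+)$. Let $(a,b)$ be the session of the column through $u$, and change the symbol of $a$ alone. The sum decoded at $b$ changes. Since $g$ lies on the only path from $a$ to $b$, the symbol on $g$ changes too. The symbol on the row edge entering $u^-$ does not change, for otherwise there would be a second path from $a$ to $b$. Hence the symbol on $g$ is not a function of the symbol on that row edge. Exchanging rows and columns gives the same conclusion for the column edge. All $|X|\ell^2$ edges $u^-\to u^+$ are therefore encoding edges.
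\end{proof}

\end{document}
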